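# When Do Minimum-Norm Shallow Denoisers Generalize?

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow ReLU denoiser trained to zero loss with minimal weight norm memorizes its training set. Zeno et al. (2023) proved that, for univariate data at low noise, it still has smaller test error than the empirical MMSE (eMMSE) denoiser. We determine its low-noise test error in high dimension, for a broad class of distributions whose $i$-th principal variance is of order $i^{-\alpha}$. For $1<\alpha<2$, with $N$ clean samples in dimension $d$ and sufficiently many noisy copies of each, every minimum-norm denoiser has test error

$$
m^{1-\alpha},\qquad m=\min\Big\{N^{\frac{2-\alpha}{\alpha^2+\alpha+2}},\ d^{\frac{2-\alpha}{2+\alpha}}\Big\},
$$

with upper and lower bounds that match up to logarithmic factors. The eMMSE error decays at best logarithmically in $N$. For $\alpha\le1$ or $\alpha\ge2$, the relative error of the network has no polynomial decay either. Spectral exponents reported for image datasets lie inside the window $1<\alpha<2$. We also find the minimal weight norm, and show that on new data the network acts on average as a low-pass filter with cutoff $m$.

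## 1 Introduction

The unconstrained minimizer of the empirical denoising loss is the eMMSE denoiser. At low noise it returns the nearest training sample, which is a poor estimate in high dimension. Trained neural network (NN) denoisers do much better (Kadkhodaie et al., 2024).

Zeno et al. (2023) proposed an explanation based on weight decay. At low noise, the loss constrains the denoiser only near the training samples, and the smallest weight norm determines it elsewhere. They proved that this *min-cost* denoiser beats the eMMSE in one dimension. In higher dimensions they computed it for special configurations, such as rays at obtuse angles. This left open whether the explanation holds for random samples from a continuous high-dimensional distribution.

Standard norm-based bounds do not settle the question. They need a weight norm well below $\sqrt N$, whereas the closed-form solutions have norm of order $N$. Moreover, the network must have zero Jacobian at every training sample, while an accurate low-noise denoiser is close to the identity.

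**Our Contributions.** We answer the question for data with a power-law spectrum, keeping the architecture and the penalty of Zeno et al.

- We determine the test error and the weight norm of every min-cost denoiser, up to logarithmic factors (Theorem 1). For $1<\alpha<2$, error $\varepsilon$ is reached with $N$ and $d$ polynomial in $1/\varepsilon$. The eMMSE needs $N\ge\exp(c\,\varepsilon^{-1/(\alpha-1)})$.
- We show that the relative error decays polynomially if and only if $1<\alpha<2$ (Corollary 1).
- We describe the denoiser away from the training set. Its average gain is near one over the first $\ell\ll m$ principal components, and near zero over the first $\ell\gg m$ (Theorem 3).

The results hold both for finitely many noisy samples and for the noise-ball model of Zeno et al.

## 2 Preliminaries and problem setting

**The denoising problem.** We observe $y=x+\epsilon\in\mathbb R^d$, where $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $x$. The clean training samples $x_1,\dots,x_N$ are independent copies of $x$. With the training set fixed, the test error of $f$ is $\mathrm{MSE}(f)=\mathbb E\|f(y)-x\|^2$. The baseline is

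$$
\hat x^{\mathrm{eMMSE}}(y)=\frac{\sum_n x_n\,e^{-\|y-x_n\|^2/2\sigma^2}}{\sum_n e^{-\|y-x_n\|^2/2\sigma^2}}.
$$

**Denoiser model.** A network is a function of any finite width of the form

$$
f(y)=\sum_k a_k[w_k^\top y+b_k]_++Vy+c,\qquad \|w_k\|=1.
$$

Its *representation cost* $R(f)$ is the least value of $\sum_k\|a_k\|$ over all representations. This equals the least $\ell^2$ weight penalty when the biases and the skip connection are free. We always merge units with the same boundary hyperplane and delete zero units. The resulting representation attains $R(f)$.

We study two training problems. The first uses $M$ independent noise vectors per sample, and the second uses balls:

$$
\min_f R(f)\quad\text{s.t.}\quad f(x_n+\epsilon_{n,t})=x_n\quad\forall n\in[N],\ t\in[M],\tag{S}
$$

$$
\min_f R(f)\quad\text{s.t.}\quad f(B(x_n,\rho))=\{x_n\}\quad\forall n\in[N].\tag{B}
$$

We call a feasible $f$ a **min-cost denoiser** if its cost is at most twice the infimum. This includes every exact minimizer.

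**Data.** Fix $\alpha>0$ and $K\ge1$. In some orthonormal basis, let

$$
x=S\xi,\qquad S=\mathrm{diag}(s_1,\dots,s_d),\qquad s_i=i^{-\alpha/2}.
$$

Both problems are rotation invariant, so we work in this basis. Let $P_j$ be the projection onto the first $j$ coordinates.

**Assumption 1.** For every unit vector $v$, $\mathbb E\exp(|v^\top\xi|/K)\le2$. For every $j\le d$, the vector $(\xi_1,\dots,\xi_j)$ has a density bounded by $K^j$.

**Assumption 2.** There is a random vector $\zeta$ with $\mathbb E\nabla\varphi(\xi)=\mathbb E[\varphi(\xi)\zeta]$ for all Lipschitz $\varphi$, and $\mathbb E(v^\top\zeta)^2\le K^2$ for all unit $v$.

Assumption 1 is in force throughout. Assumption 2 bounds the Fisher information and is used only where stated. Neither requires independent coordinates. Both hold when $\xi$ is an arbitrary sub-exponential vector plus an independent standard Gaussian, in which case $\zeta$ is that Gaussian. Assumption 1 also holds for every isotropic log-concave $\xi$, by the slicing theorem (Klartag and Lehec, 2024).

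**Low noise regime.** Let $N,d\ge2$ and $L=\log(Nd)$. For a sufficiently large $C_0=C_0(\alpha,K)$, we assume

$$
\min(N,d)\ge L^{C_0},\qquad 0<\sigma\le N^{-9}.
$$

In (S) we assume $2\le M\le e^N$ and $NM\ge48d$. In (B) we assume $\sigma L\le\rho\le N^{-8}$. We call the problem **well sampled** if it is (B), or (S) with $M\ge Nd$. The bound on $\sigma$ does not involve $d$, so in very high dimension the noise energy $\sigma^2d$ may exceed the signal energy.

**Notation.** Constants $c,C>0$ depend only on $\alpha$ and $K$. We write $A\lesssim B$ for $A\le CL^CB$, and $A\approx B$ when this holds in both directions. "With high probability" means with probability at least $1-C/(Nd)$ over the training data. The Jacobian of $f$ is $\partial f$.

## 3 Basic properties of interpolating denoisers

**The empirical MMSE denoiser.** The baseline improves only logarithmically with the number of samples.

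**Proposition 1.** *Let $\alpha>1$. With high probability, $\mathrm{MSE}(\hat x^{\mathrm{eMMSE}})\ge c(\log N)^{1-\alpha}$.*

**Interpolation controls the skip connection.** Although $V$ is not penalized, the constraints tie it to the hidden units. Let $V_i$ be its $i$-th row and let $R_i=\sum_k|a_{k,i}|$. By Minkowski's inequality, $\sum_iR_i^2\le R(f)^2$.

**Lemma 1.** *With high probability, every feasible $f$ satisfies:*

- *(a) $\|V_i\|\le3R_i$ for all $i$.*
- *(b) $\frac1N\sum_n(f_i(x_n)-x_{n,i})^2\le64\sigma^2R_i^2$ for all $i$.*
- *(c) $R(f)\ge1/5$.*
- *(d) If the problem is well sampled, $\|\mathbb E_\epsilon\,\partial f(x_n+\epsilon)\|_F\lesssim R(f)/\sqrt N$ for all $n$.*

**Proposition 2.** *Let $\alpha>1$. With high probability, every feasible $f$ with $R(f)\le N$ satisfies $\mathrm{MSE}(f)\lesssim R(f)^2/N$.*

The proofs are in Appendix A.

## 4 A sharp scaling law for the NN denoiser

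Define the cutoff

$$
m=\begin{cases}\min\Big\{N^{\frac{2-\alpha}{\alpha^2+\alpha+2}},\ d^{\frac{2-\alpha}{2+\alpha}}\Big\},&1<\alpha<2,\\[2pt] 1,&\alpha\ge2.\end{cases}
$$

**Theorem 1.** *Let $\alpha>1$. With high probability, every min-cost denoiser $f^*$ satisfies*

$$
\mathrm{MSE}(f^*)\lesssim m^{1-\alpha},\qquad R(f^*)^2\lesssim Nm^{1-\alpha}.
$$

*If Assumption 2 holds and the problem is well sampled, both bounds are attained:*

$$
\mathrm{MSE}(f^*)\approx m^{1-\alpha},\qquad R(f^*)^2\approx Nm^{1-\alpha}.
$$

For example, at $\alpha=3/2$ the error is $\approx N^{-1/23}+d^{-1/14}$, while the eMMSE error is at least $c/\sqrt{\log N}$. In particular, a larger dimension helps the network.

When the spectrum decays slowly, the network fails to recover a substantial part of the signal.

**Theorem 2.** *Let $0<\alpha\le1$. Suppose Assumption 2 holds and the problem is well sampled. With high probability, every min-cost denoiser satisfies $\mathrm{MSE}(f^*)\ge c\,d^{1-\alpha}\gtrsim\mathbb E\|x\|^2$.*

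Together, the two theorems give a dichotomy.

**Corollary 1.** *Fix $\gamma>0$, let $d=\lceil N^\gamma\rceil$, and let $N\to\infty$. Suppose Assumption 2 holds and the problem is well sampled. With probability tending to one, every min-cost denoiser satisfies $\mathrm{MSE}(f^*)/\mathbb E\|x\|^2=N^{-\nu+o(1)}$ if $1<\alpha<2$, where*

$$
\nu=(\alpha-1)(2-\alpha)\min\Big\{\frac1{\alpha^2+\alpha+2},\ \frac\gamma{2+\alpha}\Big\}>0.
$$

*For every other $\alpha>0$, the ratio is at least $(\log N)^{-C}$.*

Levi and Oz (2023) report bulk spectral exponents between $1$ and $3/2$ for MNIST, FMNIST, CIFAR10, Tiny ImageNet and CelebA.

**Memorization at a cost below $\sqrt N$.** The upper bounds rest on the following construction.

**Proposition 3.** *With high probability there is a feasible $f$ with $R(f)^2\lesssim Nm^{1-\alpha}$ if $\alpha>1$, and with $R(f)^2\lesssim Nd^{1-\alpha}$ if $\alpha\le1$.*

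The construction treats each principal component in one of two ways.

- It can *store* the component as $N$ unrelated labels. Storing all components beyond the $m$-th costs about $\sqrt{Nm^{1-\alpha}}$.
- It can *transmit* component $i$ through the free skip connection, and then cancel the derivative at each training sample. Using $j$ input coordinates to tell the samples apart, this costs about $\sqrt{N\,i^{-\alpha/2}j^{\alpha/2-1}}$, provided $j$ is not too large for $N$.

The first cost falls with $m$ exactly when $\alpha>1$. The second falls with $j$ exactly when $\alpha<2$. Balancing them gives the cutoff. Appendix B contains the construction. The lower bounds follow from the next section and are proved in Appendix C.

## 5 Minimal norm leads to a low-pass filter on new data

Define the average gain of $f$ on the first $\ell$ principal components by

$$
G_f(\ell)=\frac1\ell\,\mathbb E\,\mathrm{tr}\big(P_\ell\,\partial f(y)\big),
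$$

where $y$ is a fresh noisy input. The projection onto the first $j$ components has gain $\min(1,j/\ell)$.

**Theorem 3.** *Let $\alpha>1$. Suppose Assumption 2 holds and the problem is well sampled. With high probability, every min-cost denoiser satisfies*

$$
|G_{f^*}(\ell)-1|\lesssim(\ell/m)^{(\alpha-1)/2}\quad(1\le\ell\le m),\qquad |G_{f^*}(\ell)|\lesssim(m/\ell)^{1/2}\quad(m\le\ell\le d).
$$

The Jacobian of a network is a weighted sum of indicators of halfspaces. It can vanish on the training set and have a nonzero population mean only if these halfspaces contain atypical numbers of training samples. Let $\mathbb P$ and $\mathbb P_N$ be the population and empirical laws of $x$, and put

$$
D(\ell)=\sup_{\|w\|=1,\ b\in\mathbb R}\ \|P_\ell w\|\cdot\big|(\mathbb P-\mathbb P_N)\{x:w^\top x+b>0\}\big|.
$$

**Lemma 2.** *Let $\alpha>1$ and suppose Assumption 2 holds. With high probability, $D(\ell)\lesssim m^{\alpha/2}\sqrt{\ell/N}$ for all integers $\ell\in[m,d]$.*

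Consequently, transmitting many more than $m$ components costs more than the whole network of Proposition 3. The components that are not transmitted produce the error in Theorem 1.

## 6 Related works

The function-space study of weight decay in shallow networks goes back to Savarese et al. (2019) and Ongie et al. (2020). The closest work is Zeno et al. (2023), from which we take problems (S) and (B) and the low-noise comparison with the eMMSE. Zeno et al. (2025) analyze the probability flow of the resulting closed-form denoisers on orthogonal and simplex data. Neither paper gives a multivariate test error bound. For scalar regression, Joshi et al. (2024) analyze min-cost interpolation of noisy univariate data, and Li et al. (2026) bound the interpolation error for a fixed target in terms of the fill distance.

Merger and Goldt (2025) study power-law spectra for linear denoisers. Latourelle-Vigeant et al. (2026) treat kernel denoisers with $N$ proportional to $d$, where interpolation erases the learned covariance. Farghly et al. (2026) and Urfin et al. (2026) show that overfitting is not benign for the score-matching loss. Our results are consistent with theirs: that loss divides the excess MSE by a power of $\sigma$, whereas we compare the MSE with the signal energy.

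Several ideas in the proofs have earlier sources. Low-variance directions absorb the cost of interpolation in Bartlett et al. (2020). Our storage construction uses the Fourier representation of Barron (1993). Bubeck et al. (2020) memorize labels with small weights by perturbing random neurons in data-dependent directions. Lemma 9 adapts that idea to derivative constraints, using a Bernstein-type formula for band-limited functions. Proposition 2 relies on Srebro et al. (2010). The lower bound combines Stein's identity with chaining.

## 7 Discussions

**Conclusions.** For power-law data at low noise, minimal weight norm turns the logarithmic rate of the eMMSE into a polynomial rate exactly when $1<\alpha<2$. It does so while memorizing every training sample. The same bias limits the accuracy, because weak components are cheaper to store than to transmit.

**Limitations.** The exponents are small and the logarithmic factors are not optimized, so the results are not numerical predictions for current datasets. The noise per coordinate must be polynomially small in $N$. Throughout this regime, the error in the well-sampled problem stays far above the Bayes error. The lower bounds are not claimed for (S) with $M<Nd$, and isotropic data ($\alpha=0$) is not covered. Theorem 3 concerns the averaged Jacobian, not a pointwise formula. We do not study training dynamics or deeper networks.

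## Appendix A: Proofs of Results in Section 3

In the appendices, $Q=Nd$ and $\beta=\alpha/2$. The constant $C_0$ is chosen last. Thus $N$, $d$ and $L$ are large, and each power of $L$ that arises is smaller than each fixed positive power of $N$ or $d$ that arises.

### A.1 Geometry of the training set

Put $p=\lceil L\rceil$ and $k_0=\lceil10L^2\rceil$, and write $x_n=S\xi_n$.

**Lemma 3.** *For a small constant $c$, the following hold with high probability.*

- *(G1) $|\xi_{n,i}|\le5KL$ for all $n,i$.*
- *(G2) $|\xi_l^\top P_j\xi_n|\le5KL\|P_j\xi_n\|$ for all $l\ne n$ and all $j$.*
- *(G3) $\|P_j\xi_n\|\ge c\sqrt j$ for all $n$ and all $j\ge k_0$.*
- *(G4) Each $P_{k_0}x_n$ is at distance at least $\kappa:=c\,s_{k_0}\sqrt{k_0}$ from the span of any $2p$ or fewer vectors $P_{k_0}x_l$ with $l\ne n$.*

*Proof.* (G1) and (G2) follow from the exponential tail and a union bound. For (G2), condition on $\xi_n$ first.

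A $j$-dimensional ball of radius $h$ has volume at most $(h\sqrt{2\pi e/j})^j$. Hence, for every fixed $u$ and small $c$,

$$
\Pr\big(\|P_j(\xi-u)\|\le c\sqrt j\big)\le(6cK)^j\le e^{-j}.\tag{1}
$$

Summing over $n$ and $j\ge k_0$ gives (G3).

For (G4), condition on the other samples, and enlarge the span of the chosen vectors $P_{k_0}\xi_l$ to dimension $2p\le k_0/2$. Consider the points of norm at most $5KL\sqrt{k_0}$ that lie within $c\sqrt{k_0}$ of this subspace. Their volume is at most

$$
(10KL\sqrt{k_0})^{2p}(6c)^{k_0/2}\le(e\sqrt{6c})^{k_0}.
$$

For small $c$, this set has probability at most $e^{-k_0}$. There are at most $N^{2p+1}\le e^{k_0/2}$ choices of indices. Finally, applying $S$ multiplies distances in these coordinates by at least $s_{k_0}$. ∎

We work on this event from now on. Note that $\kappa\approx1$, and in particular $\kappa\ge N^{-1/2}$.

### A.2 Proof of Proposition 1

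Given $x$, the difference $\|y-x_n\|^2-\|y-x_l\|^2$ is Gaussian with standard deviation at least $2\sigma\kappa$. Except with probability $3N^2\sigma L/\kappa\le1/10$, all these differences exceed $6\sigma^2L$ in absolute value. Then every eMMSE weight except the largest is at most $Q^{-3}$, and the output is within $1/Q$ of a training sample.

Take $j=\lceil\log N\rceil+1$. By (1), $x$ is farther than $cs_j\sqrt j$ from every training sample with probability at least $1-1/e$. So the error is at least $cs_j\sqrt j-1/Q$ with probability at least $1/2$. Since $js_j^2=j^{1-\alpha}$, the claim follows. ∎

### A.3 A uniform bound for scalar networks

We use Theorem 1 of Srebro et al. (2010), specialized to the squared loss. Suppose a function class has Rademacher complexity at most $\mathfrak R$ on every $n$-point sample, and its losses are bounded by $b$. Then, with probability $1-\delta$, the population loss of every member is at most twice its empirical loss plus

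$$
C\big(\mathfrak R^2\log^3n+b\log(1/\delta)/n\big).
$$

**Lemma 4.** *Let $u_1,\dots,u_n$ be i.i.d. in the centered ball of radius $r$. Fix $B>0$ and a function $g$ with $|g|\le rB$. With probability $1-\delta$, every scalar network $h$ with $\sum_k|a_k|+\|V\|\le B$ and $|h(0)|\le rB$ satisfies*

$$
\mathbb E(h-g)^2\le\frac2n\sum_{t\le n}(h-g)^2(u_t)+Cr^2B^2\,\frac{\log^3n+\log(1/\delta)}n.
$$

*Proof.* On the ball, clipping $b$ to $[-r,r]$ does not change $[w^\top u+b]_+-[b]_+$. For $b=r$ this expression is linear. So $h$ lies in $3B$ times the absolutely convex hull of $\{[w^\top u+b]_+:\|w\|\le1,\ |b|\le r\}$. By the contraction inequality, this class has $\mathfrak R\le CBr/\sqrt n$. Its losses are at most $Cr^2B^2$. ∎

### A.4 Proof of Lemma 1

Write $R=R(f)$.

*Problem (B).* The Jacobian jumps across the boundary of each unit, so no boundary meets the interior of a ball. From $\partial f(x_1)=0$ we get $V=-\sum_{k\text{ active at }x_1}a_kw_k^\top$, which gives (a). The left side of (b) is zero. Adding $\epsilon$ to $x_n$ changes the state of a given unit with probability at most $e^{-\rho^2/2\sigma^2}\le e^{-L^2/2}$. This gives (d).

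*Problem (S), parts (a) and (b).* A standard Gaussian $d\times n$ matrix with $n\ge16d$ has all singular values in $[\sqrt n/2,\,3\sqrt n/2]$, with probability at least $1-2e^{-d/2}$.

Split the noise vectors of each sample into disjoint pairs. Let $Z$ have the $N\lfloor M/2\rfloor\ge16d$ differences as its columns. Since $f_i$ agrees on each pair and the ReLU is 1-Lipschitz,

$$
\|V_iZ\|\le\sum_k|a_{k,i}|\,\|w_k^\top Z\|\le R_i\|Z\|_{\rm op}.
$$

The condition number of $Z$ is at most 3, which gives (a). Next, for every $t$,

$$
|f_i(x_n)-x_{n,i}|\le\sum_k|a_{k,i}|\,|w_k^\top\epsilon_{n,t}|+|V_i\epsilon_{n,t}|.
$$

Take the root mean square over $(n,t)$ and apply the singular value bound to the matrix of all noise vectors. This gives (b).

*Problem (S), part (d).* Fix $n$ and put $\phi(z)=(f(x_n+\sigma z)-x_n)/\sigma$. This network has the same $a_k$ and $V$ as $f$, and it vanishes at $M$ standard Gaussian points.

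A standard Gaussian leaves the ball of radius $r=\sqrt d+2\sqrt{\log(QM)}$ with probability at most $(QM)^{-2}$. Condition on all the points lying in this ball. Apply Lemma 4 with $g=0$, $B=1$ and $\delta=Q^{-2}$ to the functions $\phi_i/(4R_i)$; if $R_i=0$, then $\phi_i=0$. Outside the ball, use $\|\phi(z)\|\le4R(\|z\|+r)$ and Cauchy–Schwarz. Since $M\ge Q$, we obtain

$$
\mathbb E\|\phi(z)\|^2\le CR^2d\log^4(QM)/M\lesssim R^2/N.
$$

Gaussian integration by parts gives $\mathbb E\,\partial f(x_n+\epsilon)=\mathbb E[\phi(z)z^\top]$. By Bessel's inequality, its squared Frobenius norm is at most $\mathbb E\|\phi\|^2$. A union bound over $n$ gives (d).

*Part (c).* In both problems, $f$ is $4R$-Lipschitz by (a), and $\|f(x_n)-x_n\|\le8\sigma\sqrt NR$ by (b). Since $\|x_1-x_2\|\ge\kappa$,

$$
\|x_1-x_2\|\le4R\|x_1-x_2\|+16\sigma\sqrt NR\le5R\|x_1-x_2\|.\qquad∎
$$

### A.5 Proof of Proposition 2

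Let $\Omega=\{\max_i|\xi_i|\le5KL\}$, so that $\Pr(\Omega^c)\le2Q^{-4}$. Since $\alpha>1$, we have $\|x\|\le r:=CL$ on $\Omega$. Conditionally on (G1), the samples are i.i.d. from the law of $x$ given $\Omega$.

Apply Lemma 4 with $\delta=Q^{-3}$ and $g(x)=e_i^\top x$, for every $i$ and every $B\in\{s_i,2s_i,4s_i,\dots\}$ up to $CN$. There are at most $CdL$ such choices. By Lemma 1, $f_i$ satisfies the hypotheses for one of these values with $B\le C(R_i+s_i)$. Summing over $i$ and using parts (b) and (c) of Lemma 1 gives

$$
\mathbb E\big[\|f(x)-x\|^2\mathbf 1_\Omega\big]\lesssim\sigma^2R^2+(R^2+1)/N\lesssim R^2/N.
$$

Everywhere, $\|f(x)-x\|\le CR(\|x\|+r)$. By Cauchy–Schwarz, $\Omega^c$ therefore contributes $\lesssim R^2/Q^2$.

Finally, Minkowski's inequality gives

$$
\big(\mathbb E\|f(x+\epsilon)-f(x)\|^2\big)^{1/2}\le\sigma(R+\|V\|_F)\le4\sigma R.
$$

Since $\sigma^2\le1/N$, the claim follows. ∎

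## Appendix B: Proofs of the Upper Bounds in Section 4

### B.1 The cost of prescribed values and derivatives

Let $d'=\min(d,N)$ and $\rho_0=N^{-8}$. In this appendix, all functions depend only on the first $d'$ input coordinates. Their outputs may be scalars or vectors.

The *jet* of $F$ is the list $(F(x_n),\partial F(x_n))_{n\le N}$. Its size is

$$
|F|_X=\max_n\big(\|F(x_n)\|+\|\partial F(x_n)\|_{\rm op}\big).
$$

Call a unit *safe* if its boundary is farther than $\rho_0$ from every $x_n$. Let $R_X(F)$ be the infimum of $\sum_k\|a_k\|$ over networks of safe units with the same jet as $F$.

The next lemma shows that $R_X$ is finite. It is therefore a seminorm on the finite-dimensional space of jets. In particular, $R_X(\int F_t\,dt)\le\int R_X(F_t)\,dt$. This lets us use integrals of units and still obtain finite networks.

**Lemma 5.** *$R_X(F)\le CN^5|F|_X$.*

*Proof.* For a uniformly random unit vector $w\in\mathbb R^{d'}$, we have $\Pr(|w^\top v|\le h\|v\|)\le h\sqrt{d'}$. Take $h=N^{-7/2}$ and a union bound over a random orthonormal basis. This yields a basis $w_1,\dots,w_{d'}$ with

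$$
|w_i^\top(x_n-x_l)|\ge\kappa N^{-7/2}\ge N^{-4}\qquad\text{for all }i\text{ and }n\ne l.
$$

Let $\psi_i$ be piecewise linear, with value $F(x_n)/d'$ and slope $\partial F(x_n)w_i$ at $w_i^\top x_n$. In each gap between these points, it follows the prescribed lines on the outer thirds and joins them linearly on the middle third.

Then $\sum_i\psi_i(w_i^\top x)$ has the jet of $F$. It has at most $2Nd'$ units, all safe, each of cost at most $C(1+N^4/d')|F|_X$. ∎

**Lemma 6.** *Let $\psi\in C^2(\mathbb R)$ and $u\in\mathbb R^{d'}$. Let $I$ be the smallest interval containing all $u^\top x_n$. Then*

$$
R_X\big(\psi(u^\top x)\big)\le\|u\|\int_I|\psi''|+\frac{\|u\|^2}N\|\psi''\|_\infty.
$$

*Proof.* By Taylor's formula, the jet equals that of an affine function plus the integral over $t\in I$ of the jets of $\psi''(t)[u^\top x-t]_+$. The safe values of $t$ contribute the first term.

The unsafe values have measure at most $2N\rho_0\|u\|$. By (G1), each $[u^\top x-t]_+$ has jet size $\lesssim\sqrt N\|u\|$. By Lemma 5, the unsafe part costs $\lesssim N^{13/2}\rho_0\|u\|^2\|\psi''\|_\infty$, which is less than the second term. ∎

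### B.2 Random phases

Let $\omega\sim\mathcal N(0,\tau^2P_{k_0})$, where $\tau^2=40pL/\kappa^2\approx1$. Put $\delta_0=e^{-\tau^2\kappa^2/2}=Q^{-20p}$.

**Lemma 7.** *For complex vectors $Y_n$ and complex scalars $b_{n,l}$,*

$$
\mathbb E\Big\|\sum_nY_ne^{-\mathrm i\omega^\top x_n}\Big\|^2\le2\sum_n\|Y_n\|^2,\qquad
\mathbb E\max_{l\le N}\Big|\sum_nb_{n,l}e^{-\mathrm i\omega^\top x_n}\Big|^2\le Cp\max_l\sum_n|b_{n,l}|^2.
$$

*Proof.* Let $c_n$ be integers, not all zero, with at most $2p$ of them nonzero. By (G4), $\|P_{k_0}\sum_nc_nx_n\|\ge\kappa$. Hence $|\mathbb Ee^{\mathrm i\omega^\top\sum_nc_nx_n}|\le\delta_0$. Expanding the square gives the first bound.

For the second, fix $l$ and expand the $2p$-th moment. The terms whose frequencies cancel index by index sum to at most $p!\,(\sum_n|b_{n,l}|^2)^p$. The other terms sum to at most

$$
\delta_0\Big(\sum_n|b_{n,l}|\Big)^{2p}\le\Big(\sum_n|b_{n,l}|^2\Big)^p.
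$$

Sum over $l$, take $p$-th roots, and use $N^{1/p}\le e$. ∎

### B.3 Storing values

**Lemma 8.** *The jet with values $Y_n\in\mathbb R^d$ and zero Jacobians has $R_X\lesssim(\sum_n\|Y_n\|^2)^{1/2}$.*

*Proof.* Let $\hat Y(\omega)=\sum_nY_ne^{-\mathrm i\omega^\top x_n}$ and

$$
F(x)=\sum_nY_ne^{-\tau^2\|P_{k_0}(x-x_n)\|^2/2}=\mathbb E\,\mathrm{Re}\big[\hat Y(\omega)e^{\mathrm i\omega^\top x}\big].
$$

Since $\|P_{k_0}x_n\|\lesssim1$, Lemma 6 shows that $\cos(\omega^\top x)$ and $\sin(\omega^\top x)$ cost $\lesssim\|\omega\|^2$. By Cauchy–Schwarz and Lemma 7, $R_X(F)\lesssim(\sum_n\|Y_n\|^2)^{1/2}$.

By (G4), the jet of $F$ differs from the required one by a jet of size $\lesssim\delta_0\sum_n\|Y_n\|$. Lemma 5 corrects this within the stated bound. ∎

### B.4 Cancelling a derivative

**Lemma 9.** *Let $\alpha<2$, $k_0\le j\le d'$ and $i\le j$. Put $\Delta=(j/i)^\beta$. The scalar jet with value $0$ and gradient $e_i$ at every sample has*

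$$
R_X\lesssim\Delta+\sqrt{N\Delta/j}.
$$

*Proof.* Put

$$
\eta=s_j\ge\frac1N,\qquad q_n=\frac{S^{-1}P_j\xi_n}{\|P_j\xi_n\|^2},\qquad z(x)=\frac{e_i^\top x}\eta+\omega^\top x.
$$

By (G2) and (G3),

$$
q_n^\top x_n=1,\qquad|q_n^\top x_l|\lesssim j^{-1/2}\ \ (l\ne n),\qquad\eta\|q_n\|\lesssim j^{-1/2}.\tag{2}
$$

Fix an even Schwartz function $W\ge0$ with $W\ge1$ on $[-1,1]$ and Fourier support in $[-\frac12,\frac12]$. For example, take a multiple of the square of the inverse transform of a nonnegative even bump on $[-\frac14,\frac14]$.

Let $I_n$ be the interval of length one centered at $x_{n,i}/\eta$, and define

$$
h_n(x)=\eta\,(q_n^\top x)\int_{I_n}\mathbb E_\omega\big[W(z(x)-t)\sin(z(x)-z(x_n))\big]\,dt,
$$

$$
\gamma_n=\int_{-1/2}^{1/2}\mathbb E\,W(s+\omega^\top x_n)\,ds,\qquad h=\sum_n h_n/\gamma_n.
$$

Here $\gamma_n\ge\Pr(|\omega^\top x_n|\le\frac12)\gtrsim1$.

*Step 1: the jet of $h$.* The sine vanishes at $x_n$. So $h_n(x_n)=0$, and

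$$
\nabla h_n(x_n)=\int_{-1/2}^{1/2}\mathbb E\big[W(s+\omega^\top x_n)(e_i+\eta\omega)\big]\,ds=\gamma_ne_i.
$$

The term containing $\eta\omega$ vanishes by the symmetry $(s,\omega)\mapsto(-s,-\omega)$.

Now take $l\ne n$. Let $v$ be the component of $P_{k_0}x_n$ orthogonal to $P_{k_0}x_l$, so that $\kappa\le\|v\|\lesssim1$. Let $g\sim\mathcal N(0,\tau^2)$ be the coordinate of $\omega$ along $v$. Then $z(x_l)$ does not depend on $g$. The integrands of $h_n(x_l)$ and $\nabla h_n(x_l)$ depend on $g$ only through factors $e^{\pm\mathrm ig\|v\|}$ and $ge^{\pm\mathrm ig\|v\|}$, whose means are $\lesssim\delta_0$ in absolute value.

Integrating over $g$ first and using (2) gives $|h_n(x_l)|+\|\nabla h_n(x_l)\|\lesssim\delta_0$. Thus $h$ has the required jet up to an error of size $\lesssim N\delta_0$. Lemma 5 corrects this at cost at most 1. It remains to bound $R_X(h)$.

*Step 2: grouping the samples.* The function $\Psi(z)=W(z)e^{\mathrm iz}$ has Fourier support in $[\frac12,\frac32]$. Hence $\Psi=\Phi'$ for a Schwartz function $\Phi$ with the same Fourier support. Put

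$$
T_t=\{n:t\in I_n\},\qquad v_{t,\omega}=\sum_{n\in T_t}\gamma_n^{-1}e^{\mathrm i(t-z(x_n))}q_n.
$$

Then

$$
h(x)=\int\mathbb E_\omega\,\mathrm{Im}\big[\eta\,(v_{t,\omega}^\top x)\,\Phi'(z(x)-t)\big]\,dt.\tag{3}
$$

For a real or complex vector $v$, let $H(v)=\max_l|v^\top x_l|+\eta\|v\|$. Lemma 7 and (2) give

$$
\mathbb E\,H(v_{t,\omega})^2\lesssim1+|T_t|/j.\tag{4}
$$

*Step 3: the cost of one term.* We claim that, for real $v\neq 0$ and $\Phi_0\in\{\mathrm{Re}\,\Phi,\mathrm{Im}\,\Phi\}$,

$$
R_X\big(\eta\,(v^\top x)\,\Phi_0'(z(x)-t)\big)\le C\,H(v)\,(1+\|\omega\|)^2.\tag{5}
$$

Fix a real Schwartz function $\chi$ with $\int\chi(\theta)e^{\mathrm i\theta s}d\theta=\mathrm is$ for $|s|\le3$. Since $\Phi_0$ has Fourier support in $[-\frac32,\frac32]$, Fourier inversion gives

$$
\int\chi(\theta)\,\Phi_0(z+\theta\lambda)\,d\theta=\lambda\,\Phi_0'(z)\qquad(|\lambda|\le2).
$$

Take $\lambda=v^\top x/H(v)$, which satisfies $|\lambda|<2$ near every sample. There we have

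$$
(v^\top x)\,\Phi_0'(z(x)-t)=H(v)\int\chi(\theta)\,\Phi_0(u_\theta^\top x-t)\,d\theta,\qquad u_\theta=\frac{e_i}\eta+\omega+\frac{\theta v}{H(v)}.
$$

Here $\eta\|u_\theta\|\le1+\|\omega\|+|\theta|$. By Lemma 6 and $1/\eta\le N$, the function $\Phi_0(u_\theta^\top x-t)$ costs at most $C(1+\|\omega\|+|\theta|)^2/\eta$. Integrating against $|\chi|$ proves (5).

*Step 4: summation.* Apply (5) to the real and imaginary parts of $v_{t,\omega}$ in (3). By (4) and Cauchy–Schwarz,

$$
R_X(h)\lesssim\int_{\{t:\,T_t\ne\emptyset\}}\Big(1+\sqrt{|T_t|/j}\Big)\,dt.
$$

By (G1), the domain has measure $\lesssim s_i/\eta=\Delta$. Also $\int|T_t|\,dt=N$. Cauchy–Schwarz now gives $R_X(h)\lesssim\Delta+\sqrt{N\Delta/j}$. ∎

### B.5 Proof of Proposition 3

Consider a network of safe units with values $x_n$ and zero Jacobians at the samples. It equals $x_n$ whenever $\|P_{d'}(y-x_n)\|\le\rho_0$, so it is feasible for (B). It is also feasible for (S), except with probability $NMe^{-N^2/8}\le 1/Q$, because otherwise $\|P_{d'}\epsilon_{n,t}\|\le\sigma N\le\rho_0$ for all $n,t$. So it suffices to bound $R_X$ of this jet.

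If $\alpha\le1$ or $\alpha\ge2$, apply Lemma 8 with $Y_n=x_n$ and use (G1).

Let $1<\alpha<2$. Define $J(\ell)=\min\{d,(N\ell^\beta)^{1/(1+\beta)}\}$. The definition of $m$ says that

$$
m^{\frac{1+\beta}{1-\beta}}\le d,\qquad m^{\frac{1+\beta}{1-\beta}}\le(Nm^\beta)^{\frac1{1+\beta}},
$$

with equality in at least one of the two. Therefore $J=J(m)$ satisfies

$$
J^{1-\beta}=m^{1+\beta},\qquad(J/m)^\beta\le N/J,\qquad m\le J\le d'.\tag{6}
$$

Take $j=\max(k_0,\lceil J\rceil)\approx J$. For each $i\le m$, let $h^{(i)}$ be a network of safe units with the jet of Lemma 9. Let $F$ be one with the jet of Lemma 8, for $Y_n=(I-P_{\lfloor m\rfloor})x_n$. Then

$$
f(x)=P_{\lfloor m\rfloor}x-\sum_{i\le m}e_i\,h^{(i)}(x)+F(x)
$$

has values $x_n$ and zero Jacobians. The linear term is free. By (G1), $F$ costs $\lesssim\sqrt{Nm^{1-\alpha}}$. Since $\beta<1$, the networks $h^{(i)}$ together cost

$$
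\lesssim m(J/m)^\beta+m\sqrt{(N/J)(J/m)^\beta}\le2m\sqrt{NJ^{\beta-1}m^{-\beta}}=2\sqrt{Nm^{1-\alpha}},
$$

where we used (6). ∎

The upper bounds in Theorem 1 follow from Propositions 3 and 2.

## Appendix C: Proofs of Results in Section 5 and of the Lower Bounds

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets of VC dimension $v$, put $\lambda=(v\log N+\log(1/\delta))/N$. With probability $1-\delta$, every set $A$ in the class satisfies $|(\mathbb P-\mathbb P_N)A|\le C(\sqrt{\lambda\,\mathbb PA}+\lambda)$.

Intersections of two open or closed halfspaces that depend on the first $j$ coordinates have VC dimension at most $Cj$. So, with high probability, for all $j\le d$ and all such sets $A$,

$$
|(\mathbb P-\mathbb P_N)A|\lesssim\sqrt{j\,\mathbb PA/N}+j/N.\tag{7}
$$

### C.1 Proof of Lemma 2

We first show that the coordinates beyond the $J$-th can have a large effect on only about $J$ samples.

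**Lemma 10.** *Let $\alpha>1$. There is a constant $C_1$ such that, with high probability, for all $1\le J<d$ and all $\|w\|\le1$, fewer than $2J$ samples satisfy $|w^\top(I-P_J)x_n|>C_1Ls_J$.*

*Proof.* Put $\tilde x_n=(I-P_J)x_n$. By (G1), $\|\tilde x_n\|\le CLs_J\sqrt J$. For distinct indices $n_1,\dots,n_J$, let

$$
U_t=\sum_{s\le t}\tilde x_{n_s},\qquad Z_t=\frac{U_{t-1}^\top\tilde x_{n_t}}{s_J\|U_{t-1}\|},
$$

with $Z_t=0$ if $U_{t-1}=0$.

Under the original sampling law, Assumption 1 gives $\mathbb E[e^{|Z_t|/K}\mid x_{n_1},\dots,x_{n_{t-1}}]\le2$. Hence $\sum_t|Z_t|\le4KJL$, except with probability $2^JQ^{-4J}$. A union bound makes this hold for all $J$ and all of the at most $N^J$ tuples.

Expanding $\|U_t\|^2$ then gives

$$
\max_t\|U_t\|^2\le CL^2s_J^2J^2+8KJLs_J\max_t\|U_t\|,
$$

so $\|U_J\|\le C_1Ls_JJ$. Thus no $J$ samples can all have $w^\top\tilde x_n>C_1Ls_J$. The same holds for $-w$. ∎

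We now prove Lemma 2. The claim is trivial if $\ell\ge N$. Otherwise put $J=\lceil J(\ell)\rceil$, where $J(\ell)=\min\{d,(N\ell^\beta)^{1/(1+\beta)}\}$ as before. Then $\ell\le J\le d$.

Fix a unit vector $w$ with $\theta=\|P_\ell w\|>0$, and a bias $b$. Define

$$
A=\{w^\top x+b>0\},\qquad A_j=\{w^\top P_jx+b>0\},\qquad\pi_j=\min\{1,(\ell/j)^\beta\}.
$$

*Population estimates.* Apply Assumption 2 to the function $w^\top S\xi+b$ clipped to $[-h,h]$, and take the inner product with $Sw/\|Sw\|$. This gives

$$
\mathbb P(|w^\top x+b|\le h)\le\frac{Kh}{\|Sw\|}\le\frac{Kh}{\theta s_\ell}.\tag{8}
$$

Assumption 1 gives

$$
\mathbb P\big(|w^\top(I-P_j)x|>2KLs_j\big)\le1/N.\tag{9}
$$

Together these imply $\mathbb P(A\triangle A_j)\lesssim\pi_j/\theta+1/N$.

*Chaining.* Pass from $J$ down to 1 by the steps $j\mapsto j'=\lceil j/2\rceil$. The sets $A_j\setminus A_{j'}$ and $A_{j'}\setminus A_j$ have probability $\lesssim\pi_j/\theta+1/N$, and (7) applies to both. It also applies to $A_1$, and $\pi_1=1$. There are at most $CL$ steps and $\theta\le1$, so

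$$
\theta\,|(\mathbb P-\mathbb P_N)A_J|\lesssim\max_{j\le J}\sqrt{j\pi_j/N}+J/N.\tag{10}
$$

*The remaining coordinates.* If $J=d$, then $A_J=A$. If $J<d$, then $J^{1+\beta}\ge N\ell^\beta$, so $\pi_J\le J/N$. By Lemma 10, all but $2J$ of the samples in $A\triangle A_J$ lie in the slab

$$
\{|w^\top P_Jx+b|\le C_1Ls_J\}.
$$

By (8) and (9), this slab has probability $\lesssim\pi_J/\theta+1/N$. By (7), its empirical mass is $\lesssim\pi_J/\theta+J/N$. Hence $\theta(\mathbb P+\mathbb P_N)(A\triangle A_J)\lesssim J/N$, and (10) holds with $A$ in place of $A_J$.

*Evaluation.* Since $J\le2(N\ell^\beta)^{1/(1+\beta)}$, we have $J/N\le C\pi_J$. So the first term of (10) dominates the second.

If $\beta\ge1$, then $j\pi_j\le\ell$ for all $j$, and $m=1$. If $\beta<1$, then $J\le2(\ell/m)J(m)$, and (6) gives

$$
\max_{j\le J}j\pi_j=\ell^\beta J^{1-\beta}\le2\ell\,m^{2\beta}.
$$

In both cases $D(\ell)\lesssim m^\beta\sqrt{\ell/N}$. ∎

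### C.2 Two inequalities for the gain

Both inequalities below hold for every $\alpha>0$ under Assumption 2.

Condition on $\epsilon$ and apply Assumption 2 to $\varphi(\xi)=e_i^\top(S\xi-f(S\xi+\epsilon))/s_i$. Its derivative in $\xi_i$ is $1-\partial_if_i(y)$. Summing over $i\le\ell$ gives

$$
\ell\,(1-G_f(\ell))=\sum_{i\le\ell}\frac{\mathbb E\big[\zeta_i\,e_i^\top(x-f(y))\big]}{s_i}.
$$

By Cauchy–Schwarz,

$$
(1-G_f(\ell))^2\le K^2\,\ell^{\alpha-1}\,\mathrm{MSE}(f).\tag{11}
$$

Next, $\partial f(y)=V+\sum_ka_kw_k^\top\mathbf 1\{w_k^\top y+b_k>0\}$. The matrix $V$ cancels when we compare the population average with the training average:

$$
\begin{aligned}
\ell\,G_f(\ell)={}&\frac1N\sum_n\mathbb E_\epsilon\,\mathrm{tr}\big(P_\ell\,\partial f(x_n+\epsilon)\big)\\
&+\sum_k(a_k^\top P_\ell w_k)\,\mathbb E_\epsilon(\mathbb P-\mathbb P_N)\{x:w_k^\top x+w_k^\top\epsilon+b_k>0\}.
\end{aligned}
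$$

By Lemma 1(d), every feasible $f$ in a well-sampled problem therefore satisfies

$$
\ell\,|G_f(\ell)|\lesssim R(f)\big(\sqrt{\ell/N}+D(\ell)\big).\tag{12}
$$

### C.3 Proof of Theorem 3

The first claim follows from (11) and the upper bound on $\mathrm{MSE}(f^*)$. For $\ell\ge m$, inequality (12), Lemma 2 and Proposition 3 give

$$
|G_{f^*}(\ell)|\lesssim\frac1\ell\,\sqrt{Nm^{1-\alpha}}\;m^{\alpha/2}\sqrt{\ell/N}=\sqrt{m/\ell}.\qquad∎
$$

### C.4 Proof of the lower bounds in Theorem 1

By Theorem 3, there is a constant $C$ such that $\ell=\lceil CL^Cm\rceil$ satisfies $|G_{f^*}(\ell)|\le1/2$. This choice has $\ell\le d$, because $m\le d^{1/3}$ and $d\ge L^{C_0}$. By (11),

$$
\mathrm{MSE}(f^*)\ge\frac{\ell^{1-\alpha}}{4K^2}\gtrsim m^{1-\alpha}.
$$

Proposition 2 then gives $R(f^*)^2\gtrsim Nm^{1-\alpha}$. ∎

### C.5 Proof of Theorem 2

By (7) and the trivial bound $D(d)\le1$, we have $D(d)\lesssim\sqrt{d/N}$. Proposition 3 and (12) give

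$$
|G_{f^*}(d)|\lesssim\frac1d\sqrt{Nd^{1-\alpha}}\sqrt{d/N}=d^{-\alpha/2}.
$$

Since $d\ge L^{C_0}$, it follows that $|G_{f^*}(d)|\le1/2$. Inequality (11) gives $\mathrm{MSE}(f^*)\ge d^{1-\alpha}/(4K^2)$. Finally, $\mathbb E\|x\|^2\le C\sum_{i\le d}i^{-\alpha}\lesssim d^{1-\alpha}$. ∎
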